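# The exact complexity of parallel and alternating proximal decomposition for monotone variational inequalities with a given coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan unified four proximal decomposition methods for monotone variational inequalities (VIs) with a linear coupling Ax + By = b. They compared the parallel and alternating ones through their admissible proximal parameters. We determine how far any deterministic method built from the same subproblems can be improved. For every pair (A, B) that couples the two blocks, we give the exact worst-case KKT residual after N parallel rounds, and after 2N + 1 alternating solves in a suitable order. The residual is measured in Euclidean norms, after the constraint rows are orthonormalized. With scalar proximal terms, the two constants are the maxima of the ℓ¹ and ℓ^∞ norms of one pair of coupling numbers. For the constraint y = Kx with K invertible and σ_min(K)σ_max(K) = 1, parallel computation therefore gives an asymptotic speed-up of exactly 2κ/(κ+1), where κ is the condition number of K. With matrix proximal terms the speed-up is 1 for every coupling. The upper bounds hold in every dimension. The lower bounds use many copies of the given constraint and nonsymmetric affine operators.

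**Keywords:** Variational inequality, decomposition, parallel, alternating, lower complexity bound, Halpern iteration.

## 1 Introduction

We consider a VI with separable structure in its multiplier form: find $u^*=(x^*,y^*,\lambda^*)$ such that

$$A^T\lambda^*\in\mathcal F(x^*),\qquad B^T\lambda^*\in\mathcal G(y^*),\qquad Ax^*+By^*=b. \tag{1.1}$$

Here $\mathcal F=f+N_{\mathcal X}$ and $\mathcal G=g+N_{\mathcal Y}$. The sets $\mathcal X,\mathcal Y$ are closed and convex, with normal cones $N_{\mathcal X},N_{\mathcal Y}$. The maps $f,g$ are monotone, $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$.

A proximal decomposition method reaches $f$ and $g$ through sub-VIs of the form

$$w-H\tilde x\in\mathcal F(\tilde x)\qquad\text{or}\qquad w-H\tilde y\in\mathcal G(\tilde y), \tag{1.2}$$

where it chooses $w$ and a symmetric positive definite matrix $H$. The framework of He and Yuan [8] builds on [3, 6] and contains four such methods.

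- PDM1 and ADM1 use scalar matrices, $rI$ for $x$ and $sI$ for $y$.
- PDM2 and ADM2 use $rI+\beta A^TA$ and $sI+\beta B^TB$.

PDM1 and PDM2 solve their two sub-VIs simultaneously, while ADM1 and ADM2 solve them in turn. The analysis in [8] proves convergence of exact and inexact versions, and it favors alternation because alternation admits smaller $r$ and $s$. Its contraction inequality [8, (4.1)] gives a best-iterate residual of order $N^{-1/2}$.

Both the parameter ranges and the rate have since been improved. Wider ranges for methods of this type appear in [1, 7, 12]. Halpern's iteration [5, 10] gives residuals of order $1/N$ when it is applied once per sweep [9, 17, 20].

As for lower bounds, Park and Ryu [15] showed that Halpern's iteration is exactly optimal for a black-box nonexpansive map. Chen, Sun, Yuan, Zhang and Zhao [4, Theorem 3] found the exact minimax KKT residual of linear-span schemes that call a complete linearized ADMM step. Their hard instances are linear programs. In both models the oracle is one fixed map, so the method cannot reorder or retune the individual sub-VIs. Bounds for separate oracles are known up to constant factors, see for instance [14, 18], and projection oracles for two subspaces are studied in [21]. A comparison of parallel and alternating methods needs exact constants, because an alternating method can simulate a parallel one at twice the cost in time.

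This paper finds those constants for every coupled pair $(A,B)$. The competing methods may use any queries, proximal parameters, memory and correction steps, and unlimited linear algebra with $A$ and $B$. With the constants $c_p,c_y,c_0$ defined in (2.3), the results are as follows.

**Table 1.** The best worst-case ratio of KKT residual to initial distance

| Sub-VIs | $N$ parallel rounds | $2N+1$ solves in the order $x,y,\dots,x$ |
|---|---|---|
| scalar $H$ (PDM1, ADM1) | $c_p/N$ | $c_y/N$ |
| matrix $H$ (PDM2, ADM2) | $2c_0/N$ | $c_0/N$ |

The second row resembles Young's factor of two between the Gauss–Seidel and Jacobi iterations for linear systems [19]. The first row shows that this factor depends on the coupling once the sub-VIs are linearized, and that it takes every value in $[1,2]$. To our knowledge, this dependence has not been determined before.

The table concerns deterministic methods, and its worst case ranges over any number of copies of the constraint. The hard operators are not gradients, so we claim no lower bound for convex programs.

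Section 2 sets up the model and states the main theorem. Section 3 proves the lower bounds, and Section 4 gives methods that attain them. Section 5 concludes. Throughout, $f$ and $g$ are continuous, so each sub-VI has a unique solution, and the solution set $\Omega^*$ of (1.1) is nonempty.

## 2 The model and the main result

### 2.1 Decomposition methods

We replace the constraint by an equivalent one with orthonormal rows. We then project the starting point onto it, which does not increase the distance to any solution, and translate. So we assume

$$AA^T+BB^T=I,\qquad b=0,\qquad u^0=0,\qquad A^TB\neq0. \tag{2.1}$$

The last condition excludes only constraints that split into one on $x$ and one on $y$.

To let the dimension grow while the coupling stays fixed, we allow $d\ge1$ copies of the constraint. Thus $x,y,\lambda$ are matrices with $d$ columns, with the Frobenius inner product. The matrices $A$, $B$ and $H$ act on the left. The operators $f,g$ may mix the columns freely.

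An *$x$-solve* takes $w$ and $H$ as in (1.2). It returns $\tilde x$ and $\varphi=w-H\tilde x\in\mathcal F(\tilde x)$. A *$y$-solve* returns $\tilde y$ and $\psi\in\mathcal G(\tilde y)$ in the same way. A solve is *scalar* if $H$ is a multiple of $I$. A *matrix* solve may use any $H\succ0$.

A *round* is a batch of solves whose inputs depend only on earlier rounds. It may contain any number of solves, provided that this number is bounded independently of $d$.

A *method* is deterministic and knows $A,B,d,\mathcal X,\mathcal Y$. It learns about $f,g$ only through solves. It outputs one answer $(x,\varphi)$ and one answer $(y,\psi)$ that it has received; Remark 3.4 removes this restriction.

Let $V=\{(\xi,\eta)\in\mathbb R^{n_1+n_2}:A\xi+B\eta=0\}$. Write $V_d$ and $V_d^\perp$ for the matrices whose columns lie in $V$ and $V^\perp$. The KKT residual of the output is given by

$$\begin{aligned}\mathrm{Res}^2&=\|Ax+By\|^2+\min_\lambda\big\{\|\varphi-A^T\lambda\|^2+\|\psi-B^T\lambda\|^2\big\}\\&=\operatorname{dist}^2\big((x,y),V_d\big)+\operatorname{dist}^2\big((\varphi,\psi),V_d^\perp\big).\end{aligned} \tag{2.2}$$

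A method *has guarantee* $\varepsilon$ if $\mathrm{Res}\le\varepsilon\operatorname{dist}(0,\Omega^*)$ for every $d$ and every problem with the given $(A,B)$.

### 2.2 The coupling constants

Let $(\xi,\eta)$ range over the unit vectors of $V$, and $(\bar\xi,\bar\eta)$ over those of $V^\perp$. Define

$$\begin{aligned}c_x&=\max\|\xi\|\|\bar\xi\|,& c_y&=\max\|\eta\|\|\bar\eta\|,\\ c_p&=\max\big(\|\xi\|\|\bar\xi\|+\|\eta\|\|\bar\eta\|\big),& c_0&=\|A^TB\|.\end{aligned} \tag{2.3}$$

We label the blocks so that $c_x\le c_y$. Then $c_y\le c_p\le 2c_y$.

These constants have closed forms. Write $(\|\xi\|,\|\eta\|)=(\cos\theta,\sin\theta)$ and $(\|\bar\xi\|,\|\bar\eta\|)=(\cos\omega,\sin\omega)$. The angles fill two intervals $[\theta_-,\theta_+]$ and $[\omega_-,\omega_+]$ in $[0,\pi/2]$. If $\delta$ is the distance between these intervals, then

$$c_x=\cos\theta_-\cos\omega_-,\qquad c_y=\sin\theta_+\sin\omega_+,\qquad c_p=\cos\delta. \tag{2.4}$$

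Equivalently, $c_x=\|A\|\,\|I-A^TA\|^{1/2}$ and $c_y=\|B\|\,\|I-B^TB\|^{1/2}$.

We also use the classical cosine–sine normal form. After an orthogonal change of rows, $AA^T$ and $BB^T=I-AA^T$ are diagonal. Row $i$ of $[A\ B]$ is then

$$(\cos\omega_i\,a_i^T,\ \sin\omega_i\,b_i^T),\qquad \omega_i\in[\omega_-,\omega_+].$$

The $a_i$ with $\cos\omega_i\neq0$ are orthonormal, and so are the $b_i$ with $\sin\omega_i\ne0$. Hence $c_0=\max_i\cos\omega_i\sin\omega_i$.

Call row $i$ *coupling* if $0<\omega_i<\pi/2$. Such a row exists by (2.1). Solving the constraint row by row gives the orthogonal decomposition

$$V=(\ker A\times\{0\})\oplus(\{0\}\times\ker B)\oplus\operatorname{span}\{v_i\},\qquad v_i=(\sin\omega_i\,a_i,\,-\cos\omega_i\,b_i), \tag{2.5}$$

where $i$ runs over the coupling rows. In particular, both angle intervals meet $(0,\pi/2)$, and all four constants are positive.

### 2.3 The main result

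**Theorem 2.1** *Assume (2.1) and $c_x\le c_y$, and let $N\ge1$.*

*(a) The smallest guarantee of a method with at most $N$ rounds is $c_p/N$ for scalar solves and $2c_0/N$ for matrix solves. One solve of each block per round attains it.*

*(b) The smallest guarantee of a method with at most $N$ $y$-solves and any number of $x$-solves is $c_y/N$ for scalar solves and $c_0/N$ for matrix solves. It is attained by $2N+1$ solves in the order $x,y,\dots,x$.*

*(c) A method with at most $N$ solves in total, in any adaptively chosen order, has guarantee at least $(c_x+c_y)/N$ for scalar solves and $2c_0/N$ for matrix solves. For $N\ge3$, the alternating order achieves $2c_y/(N-1)$ and $2c_0/(N-1)$, respectively.*

The lower bounds in (b) hold even if $f$ is disclosed to the method. So in the worst case, $N+1$ solves of the $x$-block are worth as much as complete knowledge of $f$.

## 3 The lower bounds

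The hard operators contain a signed cyclic shift, as in [15]. We hide the shift by the resisting-oracle technique of Nemirovsky and Yudin [13]. Two features are specific to our setting. The primal and dual parts of the solution point along different extremal directions of the coupling. In addition, the shift is arranged to have square zero, so no choice of proximal parameter uncovers more than one link of it at a time.

### 3.1 A planted solution

Split $\mathbb R^d=E\oplus\bar E$ into two coordinate subspaces of equal dimension. Fix unit vectors $(\xi,\eta)\in V$ and $(\bar\xi,\bar\eta)\in V^\perp$. Take orthonormal vectors $p_1,\dots,p_\ell\in E$ and $q_1,\dots,q_\ell\in\bar E$. With $p=\sum_jp_j$ and $q=\sum_jq_j$, put

$$x^*=\xi p^T,\qquad y^*=\eta p^T,\qquad \varphi^*=\bar\xi q^T,\qquad \psi^*=\bar\eta q^T.$$

Then $(x^*,y^*)\in V_d$, and $(\varphi^*,\psi^*)=(A^T\lambda^*,B^T\lambda^*)$ for a unique $\lambda^*$. We will arrange that $\varphi^*\in\mathcal F(x^*)$ and $\psi^*\in\mathcal G(y^*)$. Then $u^*\in\Omega^*$ and $\|u^*\|^2=2\ell$.

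For an output $(x,\varphi,y,\psi)$, define

$$I_x=\langle x,\varphi^*\rangle+\langle\varphi,x^*\rangle,\qquad I_y=\langle y,\psi^*\rangle+\langle\psi,y^*\rangle.$$

**Lemma 3.1** *We have $|I_x+I_y|\le\mathrm{Res}\cdot\|u^*\|$.*

**Proof.** The pair $(\varphi^*,\psi^*)$ lies in $V_d^\perp$ and has norm $\|\lambda^*\|$, while $(x^*,y^*)\in V_d$. Hence

$$|I_x+I_y|\le\operatorname{dist}\big((x,y),V_d\big)\|\lambda^*\|+\operatorname{dist}\big((\varphi,\psi),V_d^\perp\big)\|(x^*,y^*)\|.$$

Apply the Cauchy–Schwarz inequality and (2.2). □

### 3.2 Passive and active blocks

Each block will be of one of two types. We describe them for $x$. The definitions for $y$ use $\eta,\bar\eta$ in place of $\xi,\bar\xi$.

A *passive* block has $f=0$, and $\mathcal X$ is the space of matrices whose rows lie in $E$. Its normal cone consists of the matrices whose rows lie in $\bar E$. Thus $\varphi^*\in\mathcal F(x^*)$, and $I_x=0$ whenever $\varphi\in\mathcal F(x)$. A passive block does not depend on the vectors $p_j,q_j$.

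An *active* block requires $\xi\ne0$ and $\bar\xi\ne0$, and $\mathcal X$ is the whole space. Put

$$e=\frac{\xi}{\|\xi\|},\qquad \bar e=\frac{\bar\xi}{\|\bar\xi\|},\qquad \rho=\frac{\|\bar\xi\|}{\|\xi\|},\qquad C_j^\pm=\frac{e\,p_j^T\pm\bar e\,q_j^T}{\sqrt2}.$$

The $2\ell$ matrices $C_j^\pm$ are orthonormal. Define

$$Sx=\sum_{j<\ell}\langle C_j^+,x\rangle C_{j+1}^--\langle C_\ell^+,x\rangle C_1^-,\qquad f(x)=\rho(x-2Sx)-2\sqrt2\,\|\bar\xi\|\,C_1^-. \tag{3.1}$$

**Lemma 3.2** *The map (3.1) is monotone and satisfies $f(x^*)=\varphi^*$. For every $x$ and $\varphi=f(x)$,*

$$I_x=2\sqrt2\,\|\bar\xi\|\,\langle C_\ell^+,x\rangle-2\|\xi\|\|\bar\xi\|. \tag{3.2}$$

*Suppose further that $H$ is scalar or that $e=\pm\bar e$. Let $k\le\ell$, and suppose that $wp_j=wq_j=0$ for $k\le j\le\ell$. Then, with $W=(H+\rho I)^{-1}$, the solution of $Hx+f(x)=w$ is*

$$\tilde x=W\Big(w+2\sqrt2\,\|\bar\xi\|\,C_1^-+2\rho\sum_{j<k}\langle C_j^+,Ww\rangle C_{j+1}^-\Big), \tag{3.3}$$

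*and $\langle C_\ell^+,\tilde x\rangle=0$.*

**Proof.** Monotonicity follows from

$$2\langle x,Sx\rangle\le\sum_j\langle C_j^+,x\rangle^2+\sum_j\langle C_j^-,x\rangle^2\le\|x\|^2.$$

Next, we have

$$x^*=\frac{\|\xi\|}{\sqrt2}\sum_j(C_j^++C_j^-),\qquad \varphi^*=\frac{\|\bar\xi\|}{\sqrt2}\sum_j(C_j^+-C_j^-).$$

Therefore $Sx^*=\frac{\|\xi\|}{\sqrt2}\big(\sum_jC_j^--2C_1^-\big)$, which gives $f(x^*)=\varphi^*$. The same two formulas give

$$I_x=\frac{\|\bar\xi\|}{\sqrt2}\Big(2\sum_{j\le\ell}\langle C_j^+,x\rangle-2\sum_{j<\ell}\langle C_j^+,x\rangle+2\langle C_\ell^+,x\rangle\Big)-2\|\xi\|\|\bar\xi\|,$$

which is (3.2).

The equation $H\tilde x+f(\tilde x)=w$ reads

$$\tilde x=W\big(w+2\sqrt2\|\bar\xi\|C_1^-+2\rho S\tilde x\big).$$

Under either hypothesis,

$$\langle C_i^+,WC_j^-\rangle=\tfrac12\delta_{ij}\big(e^TWe-\bar e^TW\bar e\big)=0.$$

Since $S\tilde x$ is a combination of the $C_j^-$, it follows that $\langle C_i^+,\tilde x\rangle=\langle C_i^+,Ww\rangle$ for all $i$. This number vanishes for $i\ge k$, because $wp_i=wq_i=0$. Substituting into $S\tilde x$ proves (3.3). □

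### 3.3 The adversary

Formula (3.3) involves only $p_1,q_1,\dots,p_k,q_k$, and it does not involve $\ell$. We can therefore build the instance while the method runs.

**Lemma 3.3** *Declare at least one block active and the other, if any, passive. Let $c$ be the sum of the products $\|\xi\|\|\bar\xi\|$ and $\|\eta\|\|\bar\eta\|$ that belong to active blocks. Assume that all solves are scalar, or that $e=\pm\bar e$ in each active block. Suppose that the method makes at most $\nu$ solves of active blocks, and let $d=2(n+1)\nu$, where $n=\max\{n_1,n_2\}$.*

*Then there is an instance on which $I_x+I_y=-2c$, and on which $\ell$ is the number of rounds that contain a solve of an active block.*

**Proof.** Consider the $k$-th round that contains a solve of an active block. After seeing its inputs, choose unit vectors $p_k\in E$ and $q_k\in\bar E$ orthogonal to

- all earlier $p_j$ and $q_j$, and
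- every row of every input $w$ sent to an active block so far, including in this round.

Each choice is subject to at most $n\nu+k-1<d/2$ linear conditions, so it is possible. Answer the solves of active blocks by (3.3), and answer those of a passive block truthfully.

When the method stops, let $\ell$ be the number of pairs chosen. We have $\ell\ge1$, since the output contains an answer from each block. Define the active operators by (3.1).

An input of the $k$-th such round satisfies $wp_j=wq_j=0$ for $k\le j\le\ell$. By Lemma 3.2, every answer was correct for the completed instance. The method is deterministic, so it runs identically on that instance. Every answer from an active block is orthogonal to that block's $C_\ell^+$. Hence (3.2) gives $I_x+I_y=-2c$. □

**Proof of the lower bounds in Theorem 2.1.** Lemmas 3.1 and 3.3, together with $\|u^*\|^2=2\ell$, give

$$\mathrm{Res}\ \ge\ \frac{2c}{\|u^*\|}\ =\ \frac c\ell\,\|u^*\|.$$

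Since $\operatorname{dist}(0,\Omega^*)\le\|u^*\|$ and $u^*\neq0$, the guarantee is at least $c/\ell$.

We first treat scalar solves. For (a), choose vectors attaining $c_p$, and make each block with a positive product active. Then $c=c_p$ and $\ell\le N$. For (b), choose vectors attaining $c_y$, and make only the $y$-block active. Then $c=c_y$ and $\ell\le N$.

For (c), split the columns into two groups and take the product of two instances.

- On the first group only $x$ is active, with vectors attaining $c_x$.
- On the second group only $y$ is active, with vectors attaining $c_y$.

Because $H$ acts on the left, each solve splits into one solve per group. Run the two adversaries side by side, counting each solve as a round. Their final lengths are the numbers of $x$-solves and of $y$-solves. The combined solution thus has $\|u^*\|^2\le2N$, and the combined pairing $I_x+I_y$ equals $-2(c_x+c_y)$. The proof of Lemma 3.1 applies unchanged and gives $\mathrm{Res}\ge(c_x+c_y)\|u^*\|/N$.

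For matrix solves, choose a row $i$ with $\cos\omega_i\sin\omega_i=c_0$. Take $(\xi,\eta)=v_i$, and let $(\bar\xi,\bar\eta)$ be row $i$ itself. Then $e=\pm\bar e$ in both blocks, and both products equal $c_0$. The three arguments above now give $2c_0/N$, $c_0/N$ and $2c_0/N$. □

**Remark 3.4** Suppose that the method may output any point of $\mathcal X\times\mathcal Y$ and is charged the smallest residual at that point. Choose one further pair $p_\ell,q_\ell$ orthogonal to the rows of the output. Then (3.2) gives the same lower bounds with $N+1$ in place of $N$ in (a) and (b), and with $N+2$ in (c).

On our instances, $f(\tilde x)$ equals $\varphi$ on active columns and zero on passive columns, so revealing it adds no information. Exact answers also satisfy both inexactness criteria of [8]. The lower bounds therefore cover all four algorithms of [8, Section 4], including the two prediction-correction schemes.

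## 4 Methods that attain the bounds

### 4.1 The parallel method

We use the following bound of Lieder [10, Theorem 2.1]. If $T$ is nonexpansive on a Hilbert space and has a fixed point $z^*$, and if $z_0=0$ and $z_k=\frac{k}{k+1}Tz_{k-1}$, then

$$\|z_k-Tz_k\|\le\frac{2\|z^*\|}{k+1}\qquad(k\ge0). \tag{4.1}$$

We apply it to the reflected form of Spingarn's splitting [11, 16]. What remains is to choose the metric.

**Lemma 4.1** *Let $H=\operatorname{diag}(H_x,H_y)\succ0$ satisfy*

$$v^THv\le L\|v\|^2\ \text{ on }V,\qquad v^TH^{-1}v\le L\|v\|^2\ \text{ on }V^\perp. \tag{4.2}$$

*Then $N$ rounds, each with one solve using $H_x$ and one using $H_y$, achieve the guarantee $L/N$.*

**Proof.** Given $z$, one round with input $w=H^{1/2}z$ returns $U=(x,y)$ and $\Phi=(\varphi,\psi)$ such that $z=H^{1/2}U+H^{-1/2}\Phi$. By monotonicity, the map $Rz=H^{1/2}U-H^{-1/2}\Phi$ is nonexpansive.

Let $\Pi$ be the orthogonal projector onto $H^{1/2}V_d$, whose orthogonal complement is $H^{-1/2}V_d^\perp$. Then $T=(2\Pi-I)R$ is nonexpansive, and

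$$z-Tz=2(I-\Pi)H^{1/2}U+2\Pi H^{-1/2}\Phi. \tag{4.3}$$

Any solution $u^*$ gives the fixed point

$$z^*=H^{1/2}(x^*,y^*)+H^{-1/2}(A^T\lambda^*,B^T\lambda^*).$$

Its two summands are orthogonal, so $\|z^*\|^2\le L\|u^*\|^2$ by (4.2).

For a unit $v\in V_d^\perp$,

$$\langle U,v\rangle=\langle(I-\Pi)H^{1/2}U,H^{-1/2}v\rangle\le\sqrt L\,\|(I-\Pi)H^{1/2}U\|.$$

In the same way, $\langle\Phi,v\rangle\le\sqrt L\,\|\Pi H^{-1/2}\Phi\|$ for a unit $v\in V_d$. By (2.2) and (4.3), $\mathrm{Res}\le\frac12\sqrt L\,\|z-Tz\|$. Output the answers at $z_{N-1}$ and use (4.1). □

**Proof of the upper bounds in Theorem 2.1(a).** For scalar solves, take $H_x=rI$ and $H_y=sI$. Condition (4.2) becomes

$$r\cos^2\theta+s\sin^2\theta\le L,\qquad r^{-1}\cos^2\omega+s^{-1}\sin^2\omega\le L$$

on the two angle intervals. If the intervals meet, take $r=s=1$ and $L=1=c_p$.

Suppose that $\theta_+<\omega_-$. Both numbers lie in $(0,\pi/2)$, because both intervals meet that set. Take

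$$r=\frac{\cos\omega_-}{\cos\theta_+}<1,\qquad s=\frac{\sin\omega_-}{\sin\theta_+}>1.$$

The first expression increases in $\theta$, and the second decreases in $\omega$. At $\theta_+$ and $\omega_-$, respectively, both equal $\cos(\omega_--\theta_+)=c_p$. The case $\omega_+<\theta_-$ is symmetric.

For matrix solves, take $L=2c_0$, $\beta=1/c_0$, and

$$H_x=\beta A^TA+L\,\Pi_{\ker A},\qquad H_y=\beta B^TB+L\,\Pi_{\ker B},$$

where $\Pi_{\ker A}$ and $\Pi_{\ker B}$ are orthogonal projectors. The form of $H$ on $V$ is diagonal in (2.5). It equals $L$ on unit vectors of the kernels, and $2\beta\sin^2\omega_i\cos^2\omega_i\le L$ on $v_i$. The form of $H^{-1}$ on $V^\perp$ is diagonal in the rows of $[A\ B]$, with values at most $2/\beta=L$. So (4.2) holds. □

### 4.2 Anchoring after every solve

Halpern's iteration applied to a whole sweep leaves the entire residual at one of the two solves. We instead anchor after each solve and modify the last input, so that the two solves share the residual.

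Let $T_0,T_1$ be nonexpansive maps on a Hilbert space, and write $T_k=T_{k\bmod 2}$.

> **Algorithm 1** ($M+1$ evaluations, $M\ge2$)
>
> **Step 0.** Set $z_0=0$.
>
> **Step 1.** For $k=1,\dots,M$, compute $t_k=T_{k-1}z_{k-1}$ and $z_k=\frac{k}{k+1}t_k$.
>
> **Step 2.** Compute $\hat z=\frac12t_M+\frac{M-1}{2M}z_{M-2}$ and $\hat t=T_M\hat z$.

**Lemma 4.2** *If $T_0z_0^*=z_1^*$ and $T_1z_1^*=z_0^*$, then*

$$\|\hat z-t_M\|^2+\|z_{M-1}-\hat t\|^2\le\frac4{M^2}\big(\|z_0^*\|^2+\|z_1^*\|^2\big). \tag{4.4}$$

**Proof.** Put $t_0=0$ and $\gamma_k=\frac k{k+1}\|t_k\|^2$. Expanding the squares gives, for $k\ge2$,

$$k(k-2)\|t_k-t_{k-2}\|^2=(k^2-1)\|z_k-z_{k-2}\|^2-2\gamma_k+2\gamma_{k-2}. \tag{4.5}$$

Define

$$\Psi_k=k(k-2)\|t_k-t_{k-2}\|^2-2\gamma_{k-1}-2\gamma_{k-2}.$$

Since $T_k=T_{k-2}$, we have $\|t_{k+1}-t_{k-1}\|\le\|z_k-z_{k-2}\|$. Together with (4.5), this gives $\Psi_{k+1}\le\Psi_k$ for $2\le k<M$. As $\Psi_2=-2\gamma_1\le0$, we obtain $\Psi_M\le0$.

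Let $h(t,z)=M\|z-t\|^2+\|z\|^2-\|t\|^2$. We complete the square in $\hat t$, use $t_{M-1}=\frac M{M-1}z_{M-1}$, and then use the nonexpansiveness of $T_M=T_{M-2}$:

$$h(\hat t,z_{M-1})=(M-1)\|\hat t-t_{M-1}\|^2-\frac{\gamma_{M-1}}M\le(M-1)\|\hat z-z_{M-2}\|^2-\frac{\gamma_{M-1}}M.$$

By the definition of $\hat z$ and the identity $(M-1)z_{M-2}=(M-2)t_{M-2}$,

$$\begin{aligned}&h(t_M,\hat z)+(M-1)\|\hat z-z_{M-2}\|^2\\&\qquad=(M-1)\big(\|t_M\|^2+\|z_{M-2}\|^2\big)-\frac{\|Mt_M+(M-2)t_{M-2}\|^2}{2M}\\&\qquad=\frac{M-2}2\|t_M-t_{M-2}\|^2-\frac{\gamma_{M-2}}M.\end{aligned}$$

Adding the two relations yields

$$h(t_M,\hat z)+h(\hat t,z_{M-1})\le\frac{\Psi_M}{2M}\le0.$$

With $Z=(\hat z,z_{M-1})$ and $Y=(t_M,\hat t)$, this says that $M\|Z-Y\|^2\le\|Y\|^2-\|Z\|^2$.

Let $Z^*=(z^*_M,z^*_{M-1})$, with indices taken modulo 2. Nonexpansiveness gives $\|Y-Z^*\|\le\|Z-Z^*\|$. Hence

$$\|Y\|^2-\|Z\|^2\le2\langle Y-Z,Z^*\rangle\le2\|Z-Y\|\|Z^*\|.$$

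Thus $\|Z-Y\|\le2\|Z^*\|/M$, which is (4.4). □

For comparison, (4.1) applied to $T_1T_0$ for $M/2$ sweeps bounds the corresponding sum of squares by $16\|z_0^*\|^2/M^2$. When $\|z_0^*\|=\|z_1^*\|$, this is twice the bound (4.4).

### 4.3 The alternating method

We absorb the proximal terms into extra coordinates, a standard device for proximal ADMM (see [2, 17]). Each constraint row receives its own penalty $\beta_i$. Put $\Lambda=\operatorname{diag}(\sqrt{\beta_i})$, $\hat A=\Lambda A$ and $\hat B=\Lambda B$.

**Lemma 4.3** *Let $P,Q\succeq0$ be such that $H_x=\hat A^T\hat A+P$ and $H_y=\hat B^T\hat B+Q$ are positive definite. Suppose that $\beta_i\ge1/L$ for all $i$, and that*

$$\|\hat A\xi\|^2+\xi^TP\xi+\eta^TQ\eta\le L\|(\xi,\eta)\|^2\qquad\text{on }V. \tag{4.6}$$

*Then for $M\ge2$, the guarantee $2L/M$ is achieved by $M+1$ alternating solves with $H_x$ and $H_y$, starting with $x$.*

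**Proof.** We work with triples $z=(z',z'',z''')\in\mathbb R^{m\times d}\times\mathbb R^{n_1\times d}\times\mathbb R^{n_2\times d}$. Define two maps as follows.

- Make the $x$-solve with $w=\hat A^Tz'+P^{1/2}z''$, and set $J_0z=(\hat Ax,\,P^{1/2}x,\,z''')$.
- Make the $y$-solve with $w=-\hat B^Tz'+Q^{1/2}z'''$, and set $J_1z=(-\hat By,\,z'',\,Q^{1/2}y)$.

The answers satisfy

$$\begin{aligned}\varphi&=\hat A^T(z'-\hat Ax)+P^{1/2}(z''-P^{1/2}x),\\ \psi&=-\hat B^T(z'+\hat By)+Q^{1/2}(z'''-Q^{1/2}y).\end{aligned} \tag{4.7}$$

For two inputs $z,\tilde z$ of $J_0$, it follows that

$$\langle J_0z-J_0\tilde z,\ (z-J_0z)-(\tilde z-J_0\tilde z)\rangle=\langle x-\tilde x,\varphi-\tilde\varphi\rangle\ge0.$$

The same holds for $J_1$. Hence $T_i=2J_i-I$ is nonexpansive for $i=0,1$.

For $v=(\xi,\eta)\in V_d$, let

$$\mathcal Mv=(\hat A\xi,P^{1/2}\xi,Q^{1/2}\eta).$$

Its first component also equals $-\hat B\eta$, and $\|\mathcal Mv\|^2\le L\|v\|^2$ by (4.6). Given a solution $u^*$, put

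$$z_0^*=\mathcal M(x^*,y^*)+(\Lambda^{-1}\lambda^*,0,0),\qquad z_1^*=\mathcal M(x^*,y^*)-(\Lambda^{-1}\lambda^*,0,0).$$

By (4.7) and uniqueness, the $x$-solve at $z_0^*$ returns $x^*$, and the $y$-solve at $z_1^*$ returns $y^*$. Thus

$$T_0z_0^*=z_1^*,\qquad T_1z_1^*=z_0^*,\qquad \|z_0^*\|^2+\|z_1^*\|^2\le2L\|u^*\|^2. \tag{4.8}$$

Run Algorithm 1 and output the answers of its last two solves. Let $z$ be the last input of $T_0$, and $\zeta$ the last input of $T_1$. Put

$$\Delta=J_0z-J_1\zeta,\qquad \Gamma=(z-J_0z)+(\zeta-J_1\zeta).$$

Then $z-T_1\zeta=\Gamma+\Delta$ and $\zeta-T_0z=\Gamma-\Delta$. So the left side of (4.4) equals $2\|\Delta\|^2+2\|\Gamma\|^2$.

The first component of $\Delta$ is $\Lambda(Ax+By)$, which gives $\|Ax+By\|^2\le L\|\Delta\|^2$. For $v=(\xi,\eta)\in V_d$, (4.7) gives

$$\langle\varphi,\xi\rangle+\langle\psi,\eta\rangle=\langle\Gamma,\mathcal Mv\rangle\le\sqrt L\,\|\Gamma\|\|v\|.$$

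Combining these estimates with (2.2), (4.4) and (4.8), we obtain

$$\mathrm{Res}^2\le L\big(\|\Delta\|^2+\|\Gamma\|^2\big)\le\frac{4L^2}{M^2}\|u^*\|^2. \qquad\square$$

**Proof of the upper bounds in Theorem 2.1(b) and (c).** For scalar solves, take $L=c_y$ and

$$r=\frac{\cos^2\omega_-}L,\qquad s=\frac{\sin^2\omega_+}L,\qquad \beta_i=\min\Big\{\frac r{\cos^2\omega_i},\frac s{\sin^2\omega_i}\Big\},$$

where a zero denominator gives $+\infty$. Then $\beta_i\ge1/L$. The matrices

$$P=rI-\hat A^T\hat A,\qquad Q=sI-\hat B^T\hat B$$

are positive semidefinite, because the rows of $A$ are mutually orthogonal and so are those of $B$. Moreover, $H_x=rI$ and $H_y=sI$.

The form in (4.6) equals $r\|\xi\|^2+s\|\eta\|^2-\|\hat B\eta\|^2$, and it is diagonal in (2.5). On unit vectors of the two kernels its values are $r$ and $s$. On $v_i$ its value is

$$r\sin^2\omega_i+s\cos^2\omega_i-\beta_i\sin^2\omega_i\cos^2\omega_i=\max\{r\sin^2\omega_i,\ s\cos^2\omega_i\}.$$

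On each of these unit vectors of $V$, the value is therefore

$$\max\{r\|\xi\|^2,s\|\eta\|^2\}\le\max\{r\cos^2\theta_-,\ s\sin^2\theta_+\}=\frac{\max\{c_x^2,c_y^2\}}L=L.$$

So (4.6) holds.

For matrix solves, take $L=c_0$, $\beta_i=1/L$, $P=L\Pi_{\ker A}$ and $Q=L\Pi_{\ker B}$. The form in (4.6) is again diagonal in (2.5). It equals $L$ on unit vectors of the kernels, and $\sin^2\omega_i\cos^2\omega_i/L\le L$ on $v_i$.

In both cases, Lemma 4.3 gives (b) with $M=2N$, and (c) with $M=N-1$. This completes the proof of Theorem 2.1. □

**Remark 4.4** With $\beta=1/L$, the scalar parameters above are $r=\beta\|A^TA\|$ and $s=\beta\|B^TB\|$. These are the endpoints of the ranges for ADM1 in [8, Table 2]. We then raise the penalty of each row as far as $P,Q\succeq0$ permits.

In the two matrix methods, one may replace $L\Pi_{\ker A}$ and $L\Pi_{\ker B}$ by $\epsilon I$. Conditions (4.2) and (4.6) then hold with $L+\epsilon$. Hence the sub-VIs of PDM2 and ADM2 come arbitrarily close to the second row of Table 1.

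### 4.4 Summary

Define the *speed-up* as the limit, as $\varepsilon\to0$, of the ratio of two counts: the fewest alternating solves that give guarantee $\varepsilon$, and the fewest parallel rounds that do so. It is the saving in time from parallel computation when every solve takes one time unit.

**Corollary 4.5** *Assume (2.1) and $c_x\le c_y$. The speed-up is $2c_y/c_p\in[1,2]$ for scalar solves and $1$ for matrix solves. No other sequential order is asymptotically better than alternation for matrix solves, or for scalar solves when $c_x=c_y$.*

**Proof.** Among $N$ alternating solves, at most $\lceil N/2\rceil$ are $y$-solves. By Theorem 2.1(b) and (c), the number of alternating solves required is asymptotic to $2c_y/\varepsilon$ for scalar solves and to $2c_0/\varepsilon$ for matrix solves. By (a), the corresponding numbers of rounds are asymptotic to $c_p/\varepsilon$ and $2c_0/\varepsilon$. The last assertion follows from the lower bounds in (c). □

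**Corollary 4.6** *Let the constraint be $y=Kx$, where $K$ is invertible and has extreme singular values $\kappa^{-1/2}$ and $\kappa^{1/2}$. For scalar solves the speed-up is*

$$\frac{2\kappa}{\kappa+1},$$

*and no sequential order is asymptotically better than alternation.*

**Proof.** On $V$ we have $\tan\theta=\|K\xi\|/\|\xi\|$. On $V^\perp$ we have $\cot\omega=\|K^T\bar\eta\|/\|\bar\eta\|$. Both angle intervals therefore equal $[\arctan\kappa^{-1/2},\arctan\kappa^{1/2}]$. By (2.4), $c_p=1$ and $c_x=c_y=\kappa/(\kappa+1)$. Apply Corollary 4.5. □

Any constraint with invertible $A$ and $B$ takes this form after $y$ is rescaled, and $\kappa$ is then the condition number of $B^{-1}A$. The norms in Corollary 4.6 refer to the rescaled variables.

Three further examples follow from (2.4) and the normal form.

- If $K=\operatorname{diag}(\kappa^{-1/2},\kappa^{1/2})$, then $c_0=\sqrt\kappa/(\kappa+1)$. Linearizing the sub-VIs then costs an alternating method exactly the factor $c_y/c_0=\sqrt\kappa$, however it is tuned.
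- If $K$ has orthonormal columns and more rows than columns, then $c_x=1/2$, $c_y=1/\sqrt2$ and $c_p=1$. The speed-up for scalar solves is $\sqrt2$.
- If $\ker B\ne\{0\}$ and $A$ does not have full row rank, then $c_y=c_p=1$. The speed-up for scalar solves is $2$.

## 5 Conclusions

We have determined the limit of deterministic improvement for the four types of decomposition in [8], for every pair $(A,B)$ that couples the blocks. In the worst case over monotone VIs and over the number of copies of the constraint, the best residual is exactly $c/N$, with $c$ given in Table 1.

This makes precise the preference for alternation expressed in [8]. With matrix proximal terms, one alternating sweep is asymptotically worth two parallel rounds, so parallel computation saves no time to leading order. With scalar proximal terms, a sweep is worth $c_p/c_y$ rounds, and this number falls to 1 for some couplings.

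Three questions remain open. For scalar solves in a free sequential order with $c_x<c_y$, we only place the constant between $c_x+c_y$ and $2c_y$. We have not treated randomized methods. Finally, the constants for convex programs may be smaller than those found here.
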